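# Tight Sample Complexity of Reward–Cost Ratio Identification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many pulls are needed to find, with probability at least $1-\delta$, the arm with the largest ratio of expected reward to expected cost. The reward and cost of a pull may be arbitrarily dependent. For every instance and every $\delta\le1/4$, we determine the optimal sample complexity, and all achievable allocations of pulls, up to absolute constants. The answer is given by a Rényi-type divergence whose order depends on $\delta$. Means and covariances do not determine it. The Kullback–Leibler characteristic time $T^*$ does not either: in terms of $T^*$, the worst case is $\Theta(T^*\log(T^*/\delta))$, even for algorithms tailored to the instance. We also give one algorithm, with no knowledge of the instance, that meets the lower bound up to two additive terms, each necessary in the worst case. The same algorithm attains the exact constant $T^*$ as $\delta\to0$.**

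## I. Introduction

Many selection tasks rank alternatives by a quotient of two means, such as signal power over noise power, or revenue over spending. Qin et al. [1] formulated this as a fixed-confidence bandit problem with $K$ arms and independent rewards and costs. They stated a sample complexity of $O(H_1\log(K/\delta))$, where $H_1$ is a sum of inverse squared gaps, together with a variance-dependent refinement. Their lower bound matches in its dependence on $\delta$ only. The dependence on the instance and on $K$ remained open, as did the case of dependent rewards and costs.

The ratio creates a difficulty of its own. Comparing an arm with a threshold $\theta$ means testing the mean of $\theta Y-X$, where $X$ is the reward and $Y$ is the cost. Since $\theta$ can be large, one rare observation may carry more evidence than the confidence level requires. The average information per pull is then a poor guide to the number of pulls.

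We introduce a complexity $\Phi^*$ that discounts this surplus evidence. Our contributions are the following.

- **Tight complexity.** The optimal expected number of pulls is $\Theta(\Phi^*)$ on every instance and for every $\delta\le1/4$. The bounds match arm by arm, and the lower bound holds even if reward and cost are known to be independent (Theorems 1 and 4).
- **One algorithm for all instances.** Without knowing the instance, an algorithm can attain $O(\Phi^*)$ plus an entropy term and an iterated logarithm for a single arm (Theorem 2). It can simultaneously be exactly optimal as $\delta\to0$ (Theorem 3). This removes the $\log K$ factor of [1], and on some instances it replaces $H_1$ by about $\sqrt{H_1}$.
- **Separations.** We show that $\Phi^*$ can be of order $T^*\log T^*$ at constant confidence, and never more (Theorem 5). Instances with equal means and covariances can have quadratically different complexities.

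Section II reviews earlier work and Section III states the problem. Section IV gives the algorithms, Section V the lower bounds, and Section VI three examples. Section VII concludes.

## II. Related Works

**Fixed confidence:** For ordinary means, [3] and [4] replaced the union bound over arms by an iterated logarithm for each arm. Chen and Li [5] conjectured that the true overhead is a gap entropy plus a two-arm term. After progress in [6], this was proved for Gaussian arms by Aronow, Kallus and Lopatto [7] and by Yao, Zhao and Zhou [8]. Lu, Tao and Zhang [9] obtained variance-dependent bounds with an iterated logarithm for each arm. Exact constants as $\delta\to0$ are known for parametric [10] and nonparametric [11] models. Kanarios et al. [12] charge for pulls, but still seek the largest mean reward.

**Fixed budget:** Xia et al. [2] studied the ratio objective under a budget and introduced the gaps used in [1].

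The closest works are [1] for the problem and [6]–[8] for the form of the overhead. Theorem 2 recovers the Gaussian upper bound of [7], [8] and the upper bound of [9] as special cases.

Several tools come from elsewhere. Doubling budgets, spending error in proportion to samples, and bounding joint premature eliminations appear in [6]–[8]. Selecting a candidate and then verifying it appears in [13]. Our confidence bounds rest on an inequality of Ming et al. [14]. Lemma 2 uses the duality of Honda and Takemura [15] in a Rényi form; see [16], [17] for the general theory. Divergences whose order depends on the error level were used for simple hypotheses by Pensia, Jog and Loh [18].

## III. Problem Formulation

There are $K\ge2$ arms. A pull of arm $i$ returns an independent pair $(X,Y)$ with law $\nu_i$ on $[0,1]^2$ and positive means $\mu_i,c_i$. The two coordinates may be dependent. Put $\rho_i=\mu_i/c_i$. For the analysis, label the arms so that $\rho_1>\rho_2\ge\dots\ge\rho_K$.

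**Definition 1:** *An algorithm is $\delta$-correct if, on every instance with a unique best ratio, it stops almost surely and returns the best arm with probability at least $1-\delta$. If it pulls arm $i$ a total of $N_i$ times, its sample complexity is $\mathbb E\tau$, where $\tau=\sum_iN_i$.*

**Problem definition:** *Given $\delta\in(0,1/4]$, minimize $\mathbb E\tau$ over $\delta$-correct algorithms.*

Write $L=\log(1/\delta)>1$. The symbols $C,c,\lesssim,\asymp$ involve only positive absolute constants.

## IV. Algorithm Design

### A. Preliminaries

For $\theta>0$, let
$$Z^+_\theta=\theta Y-X,\qquad Z^-_\theta=X/\theta-Y .$$
Both are at least $-1$. Let $Z_1(\theta)$ denote $Z^-_\theta$ under $\nu_1$, and for $i\ge2$ let $Z_i(\theta)$ denote $Z^+_\theta$ under $\nu_i$. Call $\theta$ *separating* if $\rho_2<\theta<\rho_1$. In that case every $Z_i(\theta)$ has positive mean. For $\ell\ge1$, define
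$$R_i(\theta,\ell)=\max_{0\le\lambda\le1}\Big\{1-\mathbb E\big(1+\lambda Z_i(\theta)\big)^{-1/\ell}\Big\},\qquad n_i(\theta,\ell)=\frac1{R_i(\theta,\ell)} .$$
For separating $\theta$ we have $1<n_i<\infty$. The complexity of the instance is
$$\Phi^*=\inf_{\rho_2<\theta<\rho_1}\Phi(\theta),\qquad \Phi(\theta)=\sum_{i=1}^Kn_i(\theta,L).\tag{1}$$

The price of not knowing the instance involves $h_i(\theta)=n_i(\theta,1)$. Let $H=\sum_ih_i$ and $h_{\max}=\max_ih_i$. Assign arm $i$ to the class $r(i)=\lfloor\log_2h_i\rfloor$, and put
$$p_r=\frac1H\sum_{i:r(i)=r}h_i,\qquad \mathrm{Ent}=\sum_rp_r\log\frac1{p_r}.$$
With all of these evaluated at $\theta$, define
$$\Psi(\theta)=\Phi(\theta)+H\,\mathrm{Ent}+h_{\max}\log\log(16h_{\max}).\tag{2}$$

**Lemma 1:** *(a) In $\ell$, the function $n_i(\theta,\ell)$ is nondecreasing and $n_i(\theta,\ell)/\ell$ is nonincreasing. Hence $K\le H\le\Phi\le LH$, and*
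$$n_i(\theta,\ell+x)\le n_i(\theta,\ell)+xh_i(\theta)\qquad(x\ge0).$$

*(b) In $\theta$, the function $R_i$ is continuous and vanishes at $\rho_i$. It is nonincreasing for $i=1$ and nondecreasing for $i\ge2$.*

*(c) For separating $\theta$ and $Z=Z_i(\theta)$, we have $h_i\le8+8\operatorname{Var}Z/(\mathbb EZ)^2+4/\mathbb EZ$.*

*Proof:* (a) For $\ell'\ge\ell$, Bernoulli's inequality gives $(1+\lambda z\ell/\ell')^{-1/\ell}\le(1+\lambda z)^{-1/\ell'}$. This proves the first claim. The second holds because $s\mapsto1-\mathbb EW^{-s}$ is concave and vanishes at $0$ whenever $W>0$.

(b) The objective is concave in $\lambda$, so restricting to $\lambda\le1-\varepsilon$ loses at most $\varepsilon$. Thus $R_i$ is a uniform limit of continuous functions. Monotonicity holds pointwise, and Jensen's inequality gives $R_i(\rho_i,\ell)=0$.

(c) For $\lambda\le1/2$ and $z\ge-1$, we have $1-(1+\lambda z)^{-1}\ge\lambda z-2\lambda^2z^2$. The choice $\lambda=\min\{1/2,\mathbb EZ/(4\mathbb EZ^2)\}$ gives $R_i(\theta,1)\ge\lambda\mathbb EZ/2$. ∎

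For $\beta=1/(\ell+1)$, define the Rényi-type divergence
$$d_\ell(P,Q)=1-\int(dP)^{1-\beta}(dQ)^\beta .$$
It is subadditive over products and does not increase under measurable maps.

**Lemma 2:** *Let $\ell\ge1$.*

*(a) For separating $\theta$, there is a law $Q$ on $[0,1]^2$ with ratio exactly $\theta$ and $d_\ell(\nu_i,Q)\le2R_i(\theta,\ell)$. If $\nu_i$ has independent coordinates, or independent Bernoulli coordinates, then $Q$ can be chosen of the same kind.*

*(b) For all laws $P,Q$ and every event $F$,*
$$P(F)\le\max\{e^{\ell/2}Q(F),\,Cd_\ell(P,Q)\}.$$

*Proof:* (a) Let $s=1/\ell$ and $Z=Z_i(\theta)$, and let $\lambda>0$ attain $R_i$. Put $W=1+\lambda Z$ and $A=\mathbb EW^{-s}=1-R_i$. In particular, $W>0$ almost surely.

The left derivative at the optimum gives $\gamma:=A^{-1}\mathbb E[ZW^{-1-s}]\ge0$, with $\gamma=0$ unless $\lambda=1$. At $\lambda=1$ this uses monotone convergence. Therefore $\mathbb EW^{-1-s}=A-\lambda A\gamma=A(1-\gamma)$.

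Let $x_0\in\{(1,0),(0,1)\}$ be the point at which $Z=-1$, and set
$$Q=A^{-1}W^{-1-s}\nu_i+\gamma\,\mathrm{Dirac}(x_0).\tag{3}$$
This is a probability measure with positive means and $\mathbb E_QZ=0$, so its ratio is $\theta$. Since $(1+s)\beta=s$,
$$1-d_\ell(\nu_i,Q)\ge A^{-\beta}\mathbb EW^{-s}=A^{1-\beta}\ge1-R_i .$$
If $\nu_i$ is a product, replace $Q$ by the product of its marginals. This preserves the ratio and at most doubles the divergence. It also preserves support in $\{0,1\}^2$.

(b) Let $p=P(F)>0$ and $q=Q(F)$. Passing to the indicator of $F$ and applying the weighted AM–GM inequality on $F^c$ gives
$$d_\ell(P,Q)\ge p\,\psi(q/p),\qquad \psi(t)=1-\beta+\beta t-t^\beta .$$
The function $\psi$ decreases on $[0,1]$. Moreover, $\psi(e^{-\ell/2})$ is positive, is continuous in $\ell\ge1$, and tends to $1-e^{-1/2}$ as $\ell\to\infty$. So it is bounded below by an absolute constant. Hence $p>e^{\ell/2}q$ implies $d_\ell\ge cp$. ∎

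A *batch* is a set of fresh samples from one arm. For a batch of size $n$, put
$$\Lambda^\pm(\theta)=\max_{0\le\lambda\le1}\sum_{t=1}^n\log(1+\lambda Z^\pm_{\theta,t}).$$
Its upper and lower bounds at *level* $z\ge1$ are
$$\overline\rho=\inf\{\theta>0:\Lambda^+(\theta)>z\},\qquad\underline\rho=\sup\{\theta>0:\Lambda^-(\theta)>z\},$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. By continuity and monotonicity, $\overline\rho<\theta$ exactly when $\Lambda^+(\theta)>z$, and $\underline\rho>\theta$ exactly when $\Lambda^-(\theta)>z$.

**Lemma 3:** *Consider a batch of size $n$ from arm $i$.*

*(a) For all $z\ge0$, we have $\mathbb P(\Lambda^\pm(\rho_i)>z)\le e^{-z}$. Thus each bound is invalid with probability at most $e^{-z}$.*

*(b) For separating $\theta$, let $\pi$ be the probability that $\underline\rho>\theta$ (if $i=1$) or $\overline\rho<\theta$ (if $i\ge2$). For all $z,\ell\ge1$,*
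$$1-\exp\Big(1-\frac n{n_i(\theta,z)}\Big)\le\pi\le e^{\ell/2-z}+\frac{Cn}{n_i(\theta,\ell)}.\tag{4}$$

*Proof:* By [14, Theorem 3.3], independent nonnegative variables $E_t$ with means at most one satisfy
$$\mathbb P\Big(\sup_{\lambda\in[0,1]}\prod_{t=1}^n(1-\lambda+\lambda E_t)\ge x\Big)\le\frac1x\qquad(x>0).$$
Taking $E_t=1+Z^\pm_{\rho_i,t}$ proves (a).

For the left side of (4), take the $\lambda$ attaining $R_i(\theta,z)$. Markov's inequality applied to $\prod_t(1+\lambda Z_t)^{-1/z}$ gives $1-\pi\le e(1-R_i(\theta,z))^n$.

For the right side, take $Q$ from Lemma 2(a). Under $Q^n$ the event has probability at most $e^{-z}$, by (a). Also $d_\ell(\nu_i^n,Q^n)\le2nR_i(\theta,\ell)$. Now apply Lemma 2(b). ∎

### B. Algorithm Design with Known Distributions

We first allow the algorithm to be tailored to an instance $\nu$. It must still be $\delta$-correct on all instances, so it has to verify what it is told.

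**Algorithm 1** Verification

**Input:** $\nu$, a separating $\theta$, $\delta$, and a cutoff $M$.

1. For each arm $i$ and $t=1,2,\dots$, draw a batch of size $\lceil3n_i(\theta,L+t)\rceil$ at level $L+t$. Move to the next arm once $\underline\rho>\theta$ (for $i=1$) or $\overline\rho<\theta$ (for $i\ge2$).
2. If all arms pass within $M$ pulls, return arm 1. Otherwise stop at $M$ pulls and run Algorithm 3 below.

**Theorem 1:** *For every $\nu$ and separating $\theta$, Algorithm 1 is $\delta$-correct. If $M$ is large enough, then $\mathbb E_\nu N_i\le Cn_i(\theta,L)$ for every $i$.*

*Proof:* Suppose the true best arm is $b\ne1$. Then either arm 1 has ratio at most $\theta$, or arm $b$ has ratio above $\theta$. So if all arms pass, one fixed arm has produced an invalid bound. This has probability at most $\sum_te^{-L-t}<0.6\delta$. By Theorem 2, whose proof does not use this theorem, Algorithm 3 adds error at most $\delta/7$ and has finite expected cost.

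Under $\nu$, each batch fails with probability at most $e^{-2}$, by (4). The $t$-th batch has size at most $4(1+t)n_i(\theta,L)$. Summing over $t$ bounds the cost of line 1. The expected cost of line 2 tends to zero as $M\to\infty$. ∎

### C. Algorithm Design with Unknown Distributions

The main algorithm uses one subroutine, which always samples the arm with the highest upper bound.

**Algorithm 2** $\mathrm{Scan}(S,B,z)$

**Input:** a set of arms $S$, an even budget $B$, and a level $z\ge L$.

1. Set $U_i=\infty$ and $r_i=0$ for $i\in S$. Set $M_r=0$ for all $r\ge0$.
2. Choose $i\in S$ with the largest $U_i$, and let $r=r_i$. If $2^r$ more pulls would exceed $B$, stop.
3. Increase $M_r$ by one. Draw a batch of size $2^r$ from arm $i$ at level $z+\log\frac{B}{M_r2^r}$.
4. Set $U_i\leftarrow\min\{U_i,\overline\rho\}$ and $r_i\leftarrow r+1$. Go to line 2.

A scan *clears* $\theta$ if it ends with $\max_{i\in S}U_i<\theta$. Ties are broken by label. Put $\ell_t=L+4\log(2t)$.

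**Algorithm 3** Rehearse and Confirm

**Input:** $\delta$. Set $a=1$. In round $k=1,2,\dots$, let $B=2^k$ and do the following.

1. Run $\mathrm{Scan}([K],B,\ell_1)$, and let $j$ be its most pulled arm.
2. Draw a batch of size $B$ from arm $j$. Let $\hat\theta$ be its lower bound at level $\ell_k$.
3. *Rehearsal.* Run $\mathrm{Scan}([K]\setminus\{j\},B,\ell_a)$. If it does not clear $\hat\theta$, end the round.
4. *Confirmation.* Run the same scan with fresh samples. If it clears $\hat\theta$, return $j$. Otherwise increase $a$ by one.

The rehearsal keeps $a$ small. As a result, only the candidate $j$ pays for a union bound over all rounds.

**Theorem 2:** *Algorithm 3 errs with probability at most $\delta/7$. On every instance,*
$$\mathbb E\tau\le C\inf_{\rho_2<\theta<\rho_1}\Psi(\theta).$$

The proof needs three properties of a scan. Fix separating thresholds $\theta\le\theta'$. The quantities $h_i$, $p_r$, $H$ and $\Psi$ refer to $\theta$. Write
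$$h_i'=h_i(\theta'),\qquad H'=\sum_{i\ge2}h'_i,\qquad h'=\max_{i\ge2}h_i',\qquad m=H'/h'\ge1 .$$
By Lemma 1(b), $h_i'\le h_i$ for $i\ge2$.

**Lemma 4:** *Consider $\mathrm{Scan}(S,B,z)$ with $z=L+x$.*

*(a) It uses between $B/2$ and $B$ pulls. For each arm $i\in S$, the sum of $e^{-\mathrm{level}}$ over its batches is at most $e^{-z}$. Hence $U_i$ ever falls below $\rho_i$ with probability at most $e^{-z}$.*

*(b) Let $D$ be the total size of the batches drawn from arms $i\ge2$ at times when $U_i\ge\theta'$. Then*
$$\mathbb P(D\ge B/4)\le C(\Psi+xH')/B .$$

*(c) If $S$ omits exactly one arm, the scan clears $\theta'$ with probability at most*
$$(8e^{1-z})^{m/2}+\min\{1,CB/H'\}^{1/2}.$$

*Proof:* (a) Suppose the scan stops after $n$ pulls, declining a batch of size $2^r$. The chosen arm already has $2^r-1$ pulls, so $2n+1\ge n+2^r>B$. This gives $n\ge B/2$.

Each arm has at most one batch of each size, and $\sum_rM_r2^r\le B$ at the end. This bounds the sum. The last claim follows by summing the conditional probabilities from Lemma 3(a).

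(b) Define the probability vector $w_r=\sum_{r'\le r}p_{r'}2^{r'-r-1}$. Call a batch of size $2^r$ *early* if $M_r2^r\le Bw_r/16$ when it is drawn. Early batches have total size at most $B/16$.

A batch counted in $D$ is either the first batch of its arm, or it follows a batch of that arm with half its size and $\overline\rho\ge\theta'$. Therefore $D\le B/8+D'$, where
$$D'=K+\sum_{i\ge2}\sum_{r\ge0}2^{r+1}\mathbf 1(F_{i,r}).$$
Here $F_{i,r}$ is the event that arm $i$ has a non-early batch of size $2^r$ with $\overline\rho\ge\theta'$.

Put $y_i=\log(1/p_{r(i)})$ and
$$A_i=n_i(\theta,L)+(y_i+4)h_i+xh_i'.$$
Suppose $2^r\ge A_i$, and let $u=r-r(i)\ge0$. A non-early batch of size $2^r$ has level at most
$$z+\log(16/w_r)\le L+x+y_i+u+4 .$$
By Lemma 1, the value of $n_i(\theta',\cdot)$ at that level is at most $A_i+uh_i$. Since $u\le2\cdot2^{u/2}$ and $2^u\le2^{r+1}/h_i$, this is at most $3\sqrt{2^rA_i}$. Thus (4) gives
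$$\mathbb P(F_{i,r})\le\exp\big(1-\tfrac13\sqrt{2^r/A_i}\big).$$
For $2^r<A_i$, bound the probability by one. Summing over $r$ and using $\sum_ih_iy_i=H\,\mathrm{Ent}$,
$$\mathbb ED'\lesssim K+\sum_{i\ge2}A_i\lesssim\Psi+xH' .$$
Markov's inequality proves (b).

(c) Let $j$ be the omitted arm. Give each arm $i\in S\setminus\{1\}$ the weight $v_i=h_i'$. If $j\ne1$, give arm 1 the weight $v_1=h_j'$. The weights sum to $H'$, and each is at most $h'$.

Given the past, a batch of size $n$ from arm $i$ has $\overline\rho<\theta'$ with probability at most $2e^{-\mathrm{level}}+Cn/v_i$. For $i\ge2$ this is (4) with $\ell=1$. For $i=1$ it follows from Lemma 3(a).

Call the batch *small* if $n\le2Bv_i/H'$. Let $V$ be the sum of $(v_i/h')\mathbf 1\{\overline\rho<\theta'\}$ over all small batches. Because the budget is $B$, the arms that have a non-small batch carry total weight at most $H'/2$. Hence clearing $\theta'$ forces $V\ge m/2$.

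The small batches of arm $i$ have total size at most $4Bv_i/H'$. Together with (a), this shows that the conditional means of the terms of $V$ sum to at most $mq$ on every path, where $q=2e^{-z}+CB/H'$. The terms lie in $[0,1]$, so the exponential supermartingale bound gives
$$\mathbb Ee^{tV}\le\exp\big((e^t-1)mq\big)\qquad(t\ge0).$$
If $2q<1$, taking $e^t=1/(2q)$ yields $\mathbb P(V\ge m/2)\le(2eq)^{m/2}$. Otherwise this bound is trivial. To finish, bound $q$ by twice its larger term and use $m\ge1$. ∎

*Proof of Theorem 2:* We first prove correctness. We then choose a comparison threshold, bound the counter $a$, and sum the costs of the rounds.

**Step 1:** Suppose $j\ne1$ is returned. Then either $\hat\theta>\rho_j$, or a confirmation ends with $U_1<\hat\theta\le\rho_j<\rho_1$. Each value of $a$ is used in at most one confirmation. By Lemmas 3(a) and 4(a), the error probability is at most
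$$2\sum_{t\ge1}e^{-\ell_t}=\frac\delta8\sum_{t\ge1}t^{-4}\le\frac\delta7 .$$

**Step 2:** Fix a separating $\theta$, and let $\kappa=\lceil\log_2\Psi\rceil$. Splitting $\log\Psi=\log h_{\max}+\log(\Psi/h_{\max})$ shows that
$$h_{\max}\log(2\kappa)\lesssim\Psi.\tag{5}$$
Hence $n_1(\theta,\ell_\kappa)\lesssim\Psi$ by Lemma 1(a). The function $n_1(\cdot,\ell_\kappa)$ is continuous and tends to infinity at $\rho_1$. So we can fix $\theta'\in[\theta,\rho_1)$ with
$$\Psi\le n_1(\theta',\ell_\kappa)\le C\Psi .$$
The sequence $\ell_k/k$ is nonincreasing. Lemma 1(a) therefore gives
$$n_1(\theta',\ell_k)\ge\frac{k\Psi}\kappa\quad(k\le\kappa),\qquad n_1(\theta',\ell_{\kappa+t})\le C(1+t)\Psi\quad(t\ge0).\tag{6}$$

**Step 3:** Let $a^*$ be the value of $a$ after round $\kappa$, or at termination if that comes first. Consider a round $k\le\kappa$. Given the past and $j$, the probability that $\hat\theta>\theta'$ is at most
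$$\varepsilon_k=e^{-\ell_k/2}+\frac{C2^k\kappa}{k\Psi}.$$
For $j=1$ this follows from (4) and (6). For $j\ne1$ it follows from Lemma 3(a). Since $\kappa/k\le\kappa-k+1$ and $2^\kappa\le2\Psi$, we have $\sum_{k\le\kappa}\varepsilon_k\le C$.

If $\hat\theta\le\theta'$, a successful rehearsal also clears $\theta'$. We have $8e^{1-\ell_a}\le a^{-4}$. By Lemma 4(c), the rehearsal therefore succeeds with conditional probability at most
$$a^{-2m}+\varepsilon_k+\min\{1,C2^k/H'\}^{1/2}.$$
At most $\kappa^{1/m}$ increments occur while $a\le\kappa^{1/m}$. After that, $a^{-2m}\le\kappa^{-2}$. Summing over $k\le\kappa$ and using $H'\le\Psi$,
$$\mathbb Ea^*\lesssim\kappa^{1/m}+1+\log(\Psi/H')\lesssim\kappa^{1/m}\,\Psi/H'.$$
Jensen's inequality and (5) now give
$$H'\,\mathbb E\log(2a^*)\le CH'+h'\log\kappa+H'\log(\Psi/H')\lesssim\Psi.\tag{7}$$

**Step 4:** Put $G=\Psi+H'\log(2a^*)$. Consider round $\kappa+t$, in which $a\le a^*+t$. The algorithm stops in this round if all of the following hold.

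- The first scan keeps $U_1\ge\rho_1$ and has $D<B/4$. Then every pull of a suboptimal arm is counted in $D$. At least $B/2$ pulls are made, so $j=1$.
- The lower bound satisfies $\hat\theta>\theta'$.
- The other two scans have $D<B/4$. Each then draws some batch when its largest $U_i$ is already below $\theta'$, so each clears $\theta'$.

Apply Lemma 4(a),(b) to the scans. Apply (4), (6) and $e^{1-y}\le1/y$ to the lower bound. The conditional probability of not stopping is at most
$$\frac1{64}+\frac{C(G+t\Psi)}{2^t\Psi}.$$
Since $G\ge\Psi$, this is at most $1/4$ whenever $2^t\ge C'G/\Psi$, for a large enough absolute constant $C'$. Round $k$ costs at most $4\cdot2^k$ pulls. Summing a geometric series shows that the expected total cost, given the first $\kappa$ rounds, is $O(G)$. Finally, $\mathbb EG\lesssim\Psi$ by (7). ∎

**Remark 1.** The gaps of [1], [2] are
$$\xi_i=\frac{\mu_1c_i-\mu_ic_1}{\mu_1+c_1+\mu_i+c_i}\quad(i\ge2),\qquad \xi_1=\min_{i\ge2}\xi_i,$$
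and $H_1=\sum_i\xi_i^{-2}$. Take $\theta=(\mu_1-\xi_1)/(c_1+\xi_1)$. For $i\ge2$,
$$\theta\ge\frac{\mu_1-\xi_i}{c_1+\xi_i}=\frac{\mu_i+\xi_i}{c_i-\xi_i},$$
so $\mathbb EZ_i\ge(1+\theta)\xi_i$. Also $\mathbb EZ_1=(1+1/\theta)\xi_1$. Let $\sigma_i^2$ be the larger of the reward and cost variances of arm $i$. Lemma 1(c) gives
$$h_i\lesssim b_i:=\sigma_i^2/\xi_i^2+1/\xi_i\lesssim\xi_i^{-2}.$$

The class that lies $u$ steps below the top class has mass at most $K2^{1-u}$, so $u$ has mean $O(\log K)$ under $p$. Comparison with a geometric law gives $\mathrm{Ent}\le\log\log(2K)+C$. Hence
$$\mathbb E\tau\lesssim\Big(\sum_ib_i\Big)\Big(\log\frac1\delta+\log\log(2K)\Big)+b_{\max}\log\log(16b_{\max}).$$
Even this weakened form replaces the $\log K$ of [1] by $\log\log K$, and charges each arm only for its own variances. The last term is absent from [1], but Section V-B shows that it cannot be dropped.

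Gibbs' inequality with weights $1/((r+1)(r+2))$ also gives $H\,\mathrm{Ent}\lesssim\sum_ih_i\log\log(16h_i)$. For $Y\equiv1$ this recovers the bound of [9]. In general it gives $\mathbb E\tau\lesssim\Phi^*\log\log(16\Phi^*)$.

### D. Attaining the Exact Constant

Let $I_i(\theta)=\max_{0\le\lambda\le1}\mathbb E\log(1+\lambda Z_i(\theta))$. The proof of Lemma 1(b) also applies to $I_i$, locally uniformly in $\theta$. The characteristic time is
$$T^*=\min\Big\{\sum_iw_i:\ w\ge0,\ \ w_1I_1(\theta)+w_iI_i(\theta)\ge1\ \text{ for all }i\ge2,\ \theta>0\Big\}.$$
The constraint at $\theta=1$ gives $T^*\ge1/\log2>1$. For separating $\theta$, the vector $w_i=1/I_i(\theta)$ is feasible by monotonicity. Also $R_i(\theta,\ell)\le I_i(\theta)/\ell$. Thus
$$T^*\le\sum_i1/I_i(\theta),\qquad LT^*\le\Phi^*.\tag{8}$$

Let $g=\lfloor L^{1/7}\rfloor$ and $\Theta_g=[g^{-2},g^2]$. For a law $P$, put
$$J^\pm(P,\theta)=\max_{0\le\lambda\le1-1/g}\mathbb E_P\log(1+\lambda Z_\theta^\pm).$$
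Let $g_0>20$ be a sufficiently large absolute constant.

**Algorithm 4** Rehearse and Confirm with a Pilot

1. If $g<\max\{g_0,K\}$, go to line 4. Otherwise pull each arm $g^5$ times and form the empirical laws $\hat\nu_i$.
2. Choose $j$ and $w\ge0$ to minimize $\sum_iw_i$, subject to $\sum_iw_i\le g$ and
$$w_jJ^-(\hat\nu_j,\theta)+w_iJ^+(\hat\nu_i,\theta)\ge1-2/g\qquad(i\ne j,\ \theta\in\Theta_g).$$
If this is infeasible, go to line 4.
3. Draw a batch of size $\lceil(1+8/g)w_iL\rceil+g^5$ from each arm $i$. Return $j$ if $\Lambda_j^-(\theta)+\Lambda_i^+(\theta)>(1+1/g)L$ for all $i\ne j$ and $\theta>0$.
4. Run Algorithm 3.

**Theorem 3:** *Algorithm 4 is $\delta$-correct and satisfies $\mathbb E\tau\le C\inf_\theta\Psi(\theta)$ for all $\delta\le1/4$. On every instance, $\limsup_{\delta\to0}\mathbb E\tau/L\le T^*$.*

*Proof:* By Theorem 2, we may assume $g\ge\max\{g_0,K\}$.

**Step 1:** Condition on the pilot, and suppose $j\ne1$. By Lemma 3(a) and monotonicity, $\Lambda_j^-(\rho_1)$ and $\Lambda_1^+(\rho_1)$ are each stochastically dominated by a standard exponential variable. They are independent. With $z=(1+1/g)L$, line 3 therefore errs with probability at most $(1+z)e^{-z}\le\delta/2$. Line 4 adds at most $\delta/7$.

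**Step 2:** Lines 1–3 use at most $(1+8/g)L\sum_iw_i+3g^6\le5gL$ pulls. If $T^*>g$, this is at most $5\Phi^*$ by (8), and the finite-confidence bound follows.

**Step 3:** Suppose $T^*\le g$. On $\Theta_g\times[0,1-1/g]$, the integrands defining $J^\pm$ are bounded by $O(\log g)$ and are $O(g^5)$-Lipschitz in $(\theta,\lambda)$. Apply Hoeffding's inequality on a grid of mesh $g^{-8}$. It shows that a batch of size at least $g^5$ estimates $J^\pm$ to within $g^{-2}$, uniformly on $\Theta_g$, except with probability $g^{-3}$. So all batches are this accurate except with probability $2g^{-2}$. We work on this event.

By concavity, restricting $\lambda$ loses at most a fraction $1/g$ of $I_i$. Hence $j=1$, with the optimizer defining $T^*$, is feasible in line 2. The chosen $w$ therefore has $\sum_iw_i\le T^*$.

For the empirical laws of line 3, the constraints of line 2 hold with right side $1-4/g$. At $\theta=g^2$, the $J^-$ term is at most $1/g$. At $\theta=g^{-2}$, the $J^+$ term is at most $1/g$. Monotonicity of $\Lambda^\pm$ then covers thresholds outside $\Theta_g$. For every $\theta>0$ and $i\ne j$ we obtain
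$$\Lambda_j^-(\theta)+\Lambda_i^+(\theta)\ge(1+8/g)(1-5/g)L>(1+1/g)L .$$
So line 3 returns an arm. Consequently, for each separating $\theta$,
$$\mathbb E\tau\le(1+8/g)T^*L+3g^6+2g^{-2}\big(5gL+C\Psi(\theta)\big).$$
This is $O(\Psi(\theta))$ by (8). On a fixed instance, $\Psi(\theta)=O(L)$ and $g\to\infty$ as $\delta\to0$, so it is also $(T^*+o(1))L$. ∎

## V. Lower Bound of Sample Complexity

### A. A Lower Bound for Every Instance

Consider three models: arbitrary joint laws, independent rewards and costs, and independent Bernoulli rewards and costs.

**Theorem 4:** *Let an algorithm be $\delta$-correct on one of these models, and let $\nu$ be an instance of that model with $\mathbb E\tau<\infty$. There is a separating $\theta$ such that*
$$\mathbb EN_i\ge c\,n_i(\theta,L)\qquad\text{for all }i.$$
*In particular, $\mathbb E\tau\ge c\Phi^*$. In the model of arbitrary joint laws, also $\mathbb E\tau\ge T^*\log\frac1{2.4\delta}$.*

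*Proof:* **Step 1:** Fix $j\ge2$ and separating thresholds $\theta<\theta'$. Use Lemma 2(a) with $\ell=L$ to move arm 1 to ratio $\theta$ and arm $j$ to ratio $\theta'$. The new instance lies in the same model, and $j$ is its unique best arm.

Let $t_i=\lfloor16\,\mathbb EN_i\rfloor$. Let $F$ be the event that the algorithm returns arm 1 with $N_1\le t_1$ and $N_j\le t_j$. By Markov's inequality, $F$ has probability at least $5/8$ under $\nu$. Under the new instance it has probability at most $\delta$.

Regard each arm as a pre-drawn sequence of samples. The event $F$ depends only on the first $t_1$ samples of arm 1, the first $t_j$ samples of arm $j$, and variables whose law is unchanged. Since $e^{L/2}\delta\le1/2<5/8$, Lemma 2(b) and subadditivity give
$$2t_1R_1(\theta,L)+2t_jR_j(\theta',L)\ge c .$$
Let $\theta'\downarrow\theta$. For an absolute constant $c_0>0$, all $j\ge2$ and all separating $\theta$, we get
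$$\mathbb EN_1\,R_1(\theta,L)+\mathbb EN_j\,R_j(\theta,L)\ge c_0.\tag{9}$$

**Step 2:** The first term of (9) is continuous in $\theta$ and vanishes at $\rho_1$. Taking $j=2$ and $\theta\downarrow\rho_2$ shows that it is at least $c_0$ at $\rho_2$. Choose a separating $\theta$ at which it equals $c_0/2$. Then (9) gives $\mathbb EN_i\,R_i(\theta,L)\ge c_0/2$ for every $i$.

**Step 3:** The standard change of measure [19, Lemma 1] states that
$$\sum_i\mathbb EN_i\,\mathrm{KL}(\nu_i\|\nu_i')\ge\log\frac1{2.4\delta}$$
whenever $\nu'$ has a unique best arm other than arm 1.

Repeat construction (3) with $s=0$, $A=1$ and the $\lambda$ attaining $I_i(\theta)$. The same first-order condition gives $\mathbb EW^{-1}=1-\gamma\le1$. It also gives a law of ratio $\theta$ with $\mathrm{KL}(\nu_i\|Q)\le\mathbb E\log W=I_i(\theta)$.

For $\theta\in(\rho_j,\rho_1)$, move arms 1 and $j$ to ratio $\theta$ in this way. Some arm other than arm 1 now has maximal ratio. Mixing its law with mass $\varepsilon$ at $(1,0)$ makes it the unique best arm, and adds at most $-\log(1-\varepsilon)$ to its divergence. Letting $\varepsilon\to0$ gives
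$$\mathbb EN_1\,I_1(\theta)+\mathbb EN_j\,I_j(\theta)\ge\log\frac1{2.4\delta}.$$
Continuity and monotonicity extend this to all $\theta>0$. The definition of $T^*$ completes the proof. ∎

**Remark 2.** By Theorems 1 and 4, the optimal sample complexity of every instance is $\Theta(\Phi^*)$. Up to constants, the minimal achievable vectors $(\mathbb EN_i)_i$ are described by the single curve $\theta\mapsto(n_i(\theta,L))_i$. Knowing that reward and cost are independent improves this optimum by at most a constant factor. Theorems 3 and 4 also show that Algorithm 4 satisfies $\mathbb E\tau/L\to T^*$.

### B. Discussions

We first determine how far the characteristic time can be from the truth.

**Theorem 5:** *For every instance and every $\delta\le1/4$,*
$$T^*\log(1/\delta)\le\Phi^*\le CT^*\log(T^*/\delta).$$
*There are two-armed independent Bernoulli instances, with $T^*$ arbitrarily large, on which $\Phi^*\ge cT^*\log(T^*/\delta)$ for all $\delta\le1/4$.*

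*Proof:* **Step 1:** The left inequality is (8). For the right one, let $w$ attain $T^*$. As in Step 2 of Theorem 4, some separating $\theta$ has $w_iI_i(\theta)\ge1/2$ for all $i$. Then $\sum_i1/I_i(\theta)\le2T^*$. Since $I_1\le1/\theta$ and $I_2\le\theta$, every arm satisfies $Z_i\le\max\{\theta,1/\theta\}\le2T^*$.

Let $W=1+\lambda Z_i$ attain $I_i$, and put $V=\log\frac{1+W}2$. Then $-\log2\le V\le\log(1+T^*)$. Concavity gives $\mathbb EV\ge I_i/2$. Convexity and $\mathbb EW^{-1}\le1$ give $\mathbb Ee^{-V}\le1$.

Let $b=2+\log(1+T^*)$. The inequality $e^{-v}-1+v\ge v^2/(2+\max\{v,0\})$ now yields $\mathbb EV^2\le b\,\mathbb EV$. Take $\ell=L+2b$, and use $1-e^{-y}\ge y-y^2$ for $y\ge-1$. We obtain
$$R_i(\theta,L)\ge R_i(\theta,\ell)\ge\frac{\mathbb EV}\ell-\frac{\mathbb EV^2}{\ell^2}\ge\frac{I_i}{4\ell}.$$
Hence $\Phi^*\le8T^*(L+2b)$.

**Step 2:** For small $s$, take independent Bernoulli coordinates with
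$$(\mu_1,c_1)=(1/2,\,s),\qquad(\mu_2,c_2)=(s^2,\,s).\tag{10}$$
At $\theta=s^{-1/2}$, Lemma 1(c) gives $1/I_1\le h_1\lesssim s^{-1/2}$. Choosing $\lambda=1/2$ gives
$$I_2\ge s(1-s^2)\log(1+\theta/2)-s^2\log2\gtrsim s\log(1/s).$$
By (8), $T^*\lesssim1/(s\log(1/s))$.

On the other hand, for all $\theta$ and $\ell$,
$$R_2(\theta,\ell)\le\mathbb P(Z_2>0)\le\nu_2(Y>0).\tag{11}$$
So $\Phi^*\ge1/s\gtrsim T^*\log T^*$. Combining this with (8) proves the claimed bound. Step 1 at $\delta=1/4$ shows that $T^*\to\infty$ as $s\to0$. ∎

Next we show that neither additive term in (2) can be deleted. Given a sample $G$ from a unit-variance Gaussian arm, set $X=\mathbf 1\{G>0\}$ and let $Y$ be an independent fair coin. This preserves the order of the arms, so every ratio algorithm yields a Gaussian algorithm.

Suppose the Gaussian means lie in $[-1,1]$ and have gaps $\Delta_i$, with $\Delta_1=\Delta_2$. At $\theta=(\rho_1+\rho_2)/2$, we have $\mathbb EZ_i\asymp\Delta_i$, $\operatorname{Var}Z_i\asymp1$ and $|Z_i|\le C$. Lemma 1(c) and the bound $1-(1+\lambda Z_i)^{-1}\le\lambda Z_i-c\lambda^2Z_i^2$ give
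$$h_i\asymp\Delta_i^{-2}\asymp\xi_i^{-2}.$$

*The entropy term.* By [7, Theorem 1.1], for means in $[0,1]$ and $\delta<0.1$, every $\delta$-correct Gaussian algorithm needs at least $c\sum_{i\ge2}\Delta_i^{-2}(L+\mathrm{Ent}_G)$ pulls on average over relabelings. Here $\mathrm{Ent}_G$ is the entropy of the dyadic gap classes, weighted by $\Delta_i^{-2}$.

Our weights agree with these up to constant factors, and each class of either partition meets $O(1)$ classes of the other. Since $H\,\mathrm{Ent}=\min_q\sum_ih_i\log(1/q_{r(i)})$ over probability vectors $q$, we get $1+\mathrm{Ent}\asymp1+\mathrm{Ent}_G$. So the entropy term is necessary on these instances. The same comparison shows that Theorem 2 implies the Gaussian upper bound of [7], [8].

*The iterated logarithm.* Farrell [20] (see also [4]) showed that every test for the sign of a Gaussian mean $\Delta\ne0$, with error at most $\delta<1/2$, satisfies
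$$\limsup_{\Delta\to0}\frac{\Delta^2\,\mathbb E\tau}{\log\log(1/|\Delta|)}>0 .$$
Apply the reduction with a simulated second arm of mean zero. It follows that no single $\delta$-correct algorithm has $\mathbb E\tau\le CH_1\log(K/\delta)$ on all instances. A bound holding with probability $1-\delta$ for every $\delta$ is also impossible: running copies with errors $\delta8^{-t}$ at speeds $2^{-t}$ would turn it into a bound in expectation. Thus Theorem 2 of [1] needs an additional term. The union bound in its Eq. (10) omits the number of rounds from the confidence radius.

*The number of arms.* Section V-B of [1] suggests that similar suboptimal arms force growth of order $K\log K$. With $K-1$ copies of a fixed suboptimal arm, however, $\mathrm{Ent}\le\log2$. Theorems 2 and 4 then show that the growth is linear in $K$.

## VI. Examples

The following comparisons are analytic. The parameters $s$ and $\eta$ are small.

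### A. Comparison with the Earlier Bounds

In instance (10), $\xi_1\asymp s$ and $\sigma_1^2=1/4$. So both $H_1$ and its variance-dependent refinement are of order $s^{-2}$. At $\theta=s^{-1/2}$, Lemma 1(c) gives $H\lesssim1/s$. Algorithm 3 therefore uses $O(s^{-1}(L+\log\log(1/s)))$ pulls, against order $s^{-2}L$ in [1].

### B. Means and Covariances Do Not Determine the Complexity

Let arm 1 be the constant $(1,\eta)$. Let arm 2 have constant reward $\eta$ and a cost in $\{2\eta^2,1\}$ with mean $4\eta^2$. At $\theta=3/(4\eta)$, both $Z_1$ and $Z_2$ are at least $\eta/3$. Hence $\Phi^*\lesssim L/\eta$.

Now replace the cost of arm 2 by the variable on $\{0,\mathbb EY^2/\mathbb EY\}$ with the same first two moments. It is positive with probability $(\mathbb EY)^2/\mathbb EY^2\le8\eta^2$. By (11), $\Phi^*\ge1/(8\eta^2)$, although no mean or covariance has changed.

### C. Pulls versus Cost Paid

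Take the constant arms $(\eta,\eta^3)$ and $(\eta^3,\eta)$. Theorem 1 achieves $O(L/\eta)$ pulls at $\theta=1$, and total cost $O(\eta L)$ at $\theta=1/\eta$.

Since $R_1\le\eta/(\theta L)$ and $R_2\le\theta\eta/L$, Theorem 4 gives $\mathbb EN_1\,\mathbb EN_2\gtrsim L^2/\eta^2$. So for every algorithm, the product of expected pulls and expected cost is $\Omega(L^2/\eta)$. The product of the two separate optima is only $O(L^2)$. No algorithm is therefore within a constant factor of both.

## VII. Conclusion

We determined the sample complexity of ratio identification up to absolute constants, for every joint law of reward and cost and every $\delta\le1/4$. A single algorithm attains it up to two additive terms and is exactly optimal as $\delta\to0$. We showed that these terms are necessary in the worst case, but not on each individual instance. The exact price of adaptation on a given instance remains open, as does the analogous result for $\epsilon$-optimal arms.
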